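# A sublinear domain decomposition algorithm for grid obstacle problems with piecewise regular data

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive domain decomposition algorithm is given for the linear complementarity problem (LCP) of a $(2d+1)$-point scheme on a grid with $n$ nodes, $d\ge2$. For the discrete Laplacian, suppose that the load is constant between fixed Lipschitz hypersurfaces, or comes from a $C^3$ obstacle whose Laplacian has only regular zeros. Then, with high probability, the LCP is solved to maximum-norm accuracy $\varepsilon$ in $O(n^{1-1/d}\log^C(n/\varepsilon))$ arithmetic operations. The solution is returned in an implicit form, from which any entry is read in polylogarithmic time. Nothing is assumed about the free boundary. Sublinear bounds are also proved for uniformly elliptic variable coefficients and for loads that are piecewise nonpositive or comparable to a positive constant, given local particular solutions and a nearly linear preprocessing of the matrix. For piecewise Hölder data of this kind, the exponent $1-1/d$ is attained and is optimal.

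## 1 Introduction

We study the LCP
$$u\ge0,\qquad F(u)=Au+b\ge0,\qquad u^TF(u)=0, \tag{1.1}$$
where $b\in R^n$ is the load and $A$ is the symmetric $M$-matrix of a $(2d+1)$-point difference scheme in a fixed dimension $d\ge2$. The set $N^0=\{x:u_x=0\}$ is the coincidence set.

Many methods are available for (1.1). They include active set methods [1], whose iteration numbers can grow under mesh refinement [2], Schwarz methods [3] and multigrid methods [4]. Chen, Peng and Wang [5] solve the obstacle problem for a general graph Laplacian in nearly linear time. All these methods visit every node, so their cost is at least of order $n$.

A different aim appears in the two-level method of Tarvainen [6] and in its active set variant by Xie, Sun and Zeng [7]. These algorithms maintain an inner and an outer approximation of $N^0$. A nonlinear solver is used only around the critical set between the two, and the remaining work is linear. Finite termination is established in [7], but there is no estimate of the critical set, and the linear subproblems may have order $n$ unknowns. Since a free boundary should contain about $n^{1-1/d}$ nodes, this raises a question. Can inner and outer approximations reduce the *whole* computation to that size?

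We show that they can. Suppose that the grid is divided into cubes of sides $s_R$. On each cube, let the load be nonpositive or comparable to a positive constant, and let a particular solution of the linear equation be available. Up to logarithmic factors, we solve (1.1) in $\sum_Rs_R^{d-\gamma}$ operations. Here $\gamma>0$ for arbitrary uniformly elliptic coefficients, and $\gamma=1$ for piecewise Hölder coefficients and loads (Theorem 5.5). Variable coefficients need one nearly linear preprocessing, which does not depend on the load. The Laplacian needs none. In particular, the planar test problem of [7] is solved in $\sqrt n$ operations up to logarithms. A lower bound shows that the exponent $1-1/d$ cannot be improved for piecewise Hölder data, even if only one entry of $u$ is wanted (Theorem 6.2).

For *linear* problems with a known interface, solvers whose cost is nearly proportional to the interface are well developed [8, 9]. For American options in one space dimension, Ahmad *et al.* [10] obtain a similar saving by following a single monotone exercise boundary in time. Adaptive methods for obstacle problems, such as [11, 12], change the discretization and approximate the continuous solution. We know of no earlier sublinear bound for solving the fixed discrete problem (1.1) to arbitrary accuracy when $d\ge2$ and both $N^0$ and its complement have order $n$ nodes.

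Several ingredients are borrowed. Locating the coincidence set by a pointwise error bound and nondegeneracy is the idea behind the barrier sets of Nochetto, Siebert and Veeser [11]. Our counting lemmas adapt Caffarelli's measure estimate [13] and the classical porosity argument (see [14]) to the grid. Nondegeneracy for measurable coefficients was proved in the continuous setting in [15]. The factorization in Lemma 5.2 follows the localization ideas of [16, 17]. Our contribution is to impose the constraint only on the interfaces of an adaptive decomposition, and to prove that these interfaces stay small at every accuracy.

Section 2 contains the assumptions and the algorithm, and Section 3 proves convergence. Section 4 bounds the interface, and Section 5 bounds the number of operations. Section 6 treats model problems and the lower bound.

## 2 Preliminaries and adaptive domain decomposition algorithm

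Let $m=2^L\ge2$, $N=\{1,\dots,m-1\}^d$, $\bar N=\{0,\dots,m\}^d$ and $n=(m-1)^d$. Vectors in $R^n$ are functions on $N$, extended by zero. We write $x\sim y$ for nearest neighbours in $Z^d$, $|x|$ for the maximum norm of a node, and $\|\cdot\|$ for the Euclidean norm of a vector. The matrix is
$$(Av)_x=\sum_{y\sim x}a_{xy}(v_x-v_y),\qquad 1\le a_{xy}=a_{yx}\le\Lambda .$$
The same formula defines $(Av)_x$ for any function given at $x$ and its neighbours. The case $a\equiv1$ is the *Laplacian*.

We often use the maximum principle in the following form. Let $X$ be finite, and let $z\le0$ at the nodes outside $X$ that are adjacent to $X$. If $z_x\le0$ or $(Az)_x\le0$ for every $x\in X$, then $z\le0$ on $X$.

A *cube* of side $s=s_Q$ is a set $Q=y+\{0,\dots,s\}^d$. Its interior is $Q^\circ=y+\{1,\dots,s-1\}^d$, and $\partial Q=Q\setminus Q^\circ$. For an integer $r$, put $B(x,r)=\{y:|y-x|\le r\}$. *Splitting* a cube replaces it by its $2^d$ subcubes of half the side. A *decomposition* $\mathcal D$ is obtained from $\{\bar N\}$ by repeated splitting, and the cubes that can occur are called *dyadic*. We put
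$$\Sigma=N\cap\bigcup_{Q\in\mathcal D}\partial Q,\qquad J=N\setminus\Sigma,\qquad \sigma_\gamma(\mathcal D)=\sum_{Q\in\mathcal D}s_Q^{d-\gamma}.$$
The *interface* $\Sigma$ has $O(\sigma_1(\mathcal D))$ nodes, and $J$ is the disjoint union of the interiors $Q^\circ$.

We need three known results. The first is usually stated for graph balls. The version for cubes follows by domain monotonicity and chaining.

**Theorem 2.1** [18, 19] *There are constants $0<c_1<1\le c_2,c_3$, depending only on $d$ and $\Lambda$, such that the following hold for all $x$ and all integers $r\ge1$.*

(a) *If $A\tau=1$ in $B(x,r)^\circ$ and $\tau=0$ on $\partial B(x,r)$, then $\tau_x\ge c_1r^2$ and $0\le\tau\le c_2r^2$.*

(b) *If $h\ge0$ on $B(x,2r)$ and $Ah=0$ in its interior, then $\max_{B(x,r)}h\le c_3\min_{B(x,r)}h$.*

We call $\tau$ the torsion function of the cube.

**Theorem 2.2** [5, Theorem 1.1] *Let $\mathcal L$ be the Laplacian of a connected weighted graph with $k$ edges, and let the entries of $e$ have nonnegative sum. A randomized algorithm finds, with high probability and in $O(k\log^8k\,\log(1/\eta))$ operations, a vector $\xi\ge0$ at which $\frac12\xi^T\mathcal L\xi+e^T\xi$ is within a factor $1+\eta$ of its minimum over $\xi\ge0$.*

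We use this theorem only for graphs with polynomially bounded weight ratios.

**Theorem 2.3** [20, Lemma 1.2] *For $\eta,\delta\in(0,1/2]$ there are explicit numbers $\omega_i,t_i>0$, polynomially many in $\log(1/(\eta\delta))$, such that $|\sum_i\omega_ie^{-t_i\lambda}-1/\lambda|\le\eta/\lambda$ for $\lambda\in[\delta,1]$.*

The first of the next two assumptions is in force throughout Sections 2–5. The second is used only where stated.

**Assumption 2.1** A decomposition $\mathcal R$ and numbers $M\ge1$, $K>0$ are given, with the following properties.

(a) Each $R\in\mathcal R$ is labelled *negative* or *positive*. In the first case, $b\le0$ on $R^\circ$. In the second case, $\beta_R\le b\le M\beta_R$ on $R^\circ$ for a given $\beta_R>0$.

(b) For each $R$ there is a function $\varphi^R$ on $R$ with $A\varphi^R+b=0$ in $R^\circ$. Each value of $a$, $b$ or $\varphi^R$ is available in one operation, and $|b_x|,|\varphi^R_x|\le K$.

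**Assumption 2.2** There is $\alpha\in(0,1]$ such that, for every positive cube $R$, all $x,y\in R^\circ$ and all coordinate vectors $e_j$,
$$\max\{|b_x-b_y|/\beta_R,\ |a_{x,x+e_j}-a_{y,y+e_j}|\}\le M(|x-y|/s_R)^\alpha .$$

**Remark 2.1** The numbers $\beta_R$ need not be comparable, and no boundary condition is imposed on $\varphi^R$. For the Laplacian and a constant load, one takes $\varphi^R_x=bx_1^2/2$. For a problem given by an obstacle $\psi$, that is, $b=A\psi$, one takes $\varphi^R=-\psi$. For any other load, one linear solve gives $\varphi^R=-A^{-1}b$.

For a decomposition $\mathcal D$ and $g\in R^\Sigma$, let $G_J(g)$ be the vector $w$ with $w_\Sigma=g$ and $F_J(w)=0$, as in [7]. Then
$$F_\Sigma(G_J(g))=Sg+f,\qquad S=A_{\Sigma\Sigma}-A_{\Sigma J}A_{JJ}^{-1}A_{J\Sigma},$$
where $f$ does not depend on $g$. Since $S$ is positive definite, the interface problem
$$g\ge0,\qquad Sg+f\ge0,\qquad g^T(Sg+f)=0 \tag{2.1}$$
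has a unique solution $g^*$. We put $w(\mathcal D)=G_J(g^*)$. This vector may be negative inside the cubes.

Define
$$\theta=1-\frac{c_1}{c_2},\qquad r_0=\frac2{1-\sqrt\theta},\qquad c_4=\frac1{4d\Lambda r_0^2},\qquad q=\Big\lceil\sqrt{8c_2M/c_4}\Big\rceil .$$
For a cube $Q$ of side $s$, let $Q^*$ be the concentric cube of side $(2q+1)s$.

**Algorithm 2.1** (Adaptive domain decomposition with tolerance $0<\varepsilon\le K$)

1. Initialization. Set $\mathcal D=\mathcal R$ with no cube marked, $v^0=0$, $\delta_0=c_2m^2K$ and $k=0$.

2. Iteration step.

   (a) Inner and outer approximation. Consider each unmarked $Q\in\mathcal D$ of side $s\ge2$ that lies in a positive cube $R$, including the cubes created during this step. Apply the first rule that fits.

   - (i) If $Q^*\not\subset R^\circ$, split $Q$.
   - (ii) If $\max_{\partial Q^*}v^k+\delta_k\le c_4\beta_Rq^2s^2$, mark $Q$ as *contact*.
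   - (iii) If $\min_{\partial Q^*}v^k>c_2M\beta_R(2q+1)^2s^2$, mark $Q$ as *free*.
   - (iv) If $2\delta_k\le c_4\beta_Rq^2s^2$, split $Q$.
   - (v) Otherwise call $Q$ *critical* and leave it unmarked.

   (b) Interface problem. Find $\tilde w$ with $\|\tilde w-w(\mathcal D)\|_\infty\le\delta_k/8$. Set
   $$v^{k+1}=\max(\tilde w-\delta_k/8,\,0),\qquad \delta_{k+1}=\delta_k/2 .$$

   (c) If $\delta_{k+1}\le\varepsilon$, return $v=v^{k+1}$. Otherwise increase $k$ by one and repeat step 2.

**Remark 2.2** The contact cubes form the inner approximation of $N^0$, and the complement of the free cubes forms the outer one. The vectors $v^k$ and $\tilde w$ are never written out. Section 5 shows how their entries are computed on demand.

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $d,\Lambda,M$, and on $\alpha$ when Assumption 2.2 is used.

## 3 The convergence of Algorithm 2.1

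If $u_x>0$, then $F_x(u)=0$. If $u_x=0$, then $F_x(u)=b_x-\sum_{y\sim x}a_{xy}u_y$. Hence
$$0\le F(u)\le\max(b,0),\qquad\text{and}\qquad -M\beta_R\le Au\le0\ \text{ in }R^\circ\text{ for positive }R. \tag{3.1}$$

**Lemma 3.1** *Let $R$ be positive, $r\ge1$ and $B(x,r)\subset R$. If $u\le c_4\beta_Rr^2$ on $B(x,r)$, then $u_x=0$.*

*Proof* Write $\beta=\beta_R$. We first show that, for $t\ge1$ and $B(y,t)\subset R$,
$$u\le U\le c_2\beta t^2\ \text{ on }B(y,t)\quad\Longrightarrow\quad u_y\le\theta U. \tag{3.2}$$
Let $\tau$ be the torsion function of $B(y,t)$, and put $z=u-U+U\tau/(c_2t^2)$. Then $z\le0$ on the boundary and wherever $u=0$. At the other nodes, $Az=-b+U/(c_2t^2)\le0$. Thus $z_y\le0$, which gives (3.2).

We now use induction on $r$. If $r\le r_0$ and $u_x>0$, then
$$b_x=\sum_{y\sim x}a_{xy}(u_y-u_x)\le2d\Lambda c_4\beta r_0^2=\beta/2,$$
which is impossible. If $r>r_0$, put $r'=\lceil\sqrt\theta\,r\rceil$ and $t=r-r'$. Then $t\ge2r/r_0-1\ge r/r_0$, so $U=c_4\beta r^2\le c_2\beta t^2$. By (3.2), $u\le\theta U\le c_4\beta r'^2$ on $B(x,r')$. Since $1\le r'<r$, the induction hypothesis applies. □

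**Lemma 3.2** *Let $\eta\ge0$. Suppose that each $Q\in\mathcal D$ satisfies one of the following: $u=0$ on $Q$; $u>0$ on $Q^\circ$; or $b\le\eta/(c_2s_Q^2)$ on $Q^\circ$. Then $w^+=\max(w(\mathcal D),0)$ satisfies $w^+\le u\le w^++\eta$.*

*Proof* Let $w=w(\mathcal D)$. At each node, $w_x=0\le u_x$ or $F_x(w)=0\le F_x(u)$. The maximum principle gives $w\le u$, and so $w^+\le u$.

Let $X$ consist of the nodes of $N$ that lie in no cube of the first kind, and put $z=u-w-\eta$. A node outside $X$ adjacent to $X$ lies on $\partial\bar N$ or on the boundary of a cube of the first kind. There $u=0\le w$, so $z\le0$.

Let $x\in X$. If $u_x>0$, then $(Az)_x=-F_x(w)\le0$. If $u_x=0$, then either $x\in\Sigma$ and $w_x\ge0$, or $x$ is interior to a cube $Q$ of the third kind. In the latter case, $w\ge0$ on $\partial Q$ and $Aw\ge-\eta/(c_2s_Q^2)$ in $Q^\circ$, so $w_x\ge-\eta$ by Theorem 2.1(a). In both cases $z_x\le0$. Hence $z\le0$ on $X$. Outside $X$ we have $u=0$. □

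**Theorem 3.3** *Algorithm 2.1 stops after $\lceil\log_2(c_2m^2K/\varepsilon)\rceil$ iterations, and the following hold.*

(a) *$0\le v^k\le u\le v^k+\delta_k$ for every $k$.*

(b) *$u=0$ on every contact cube, and $u>0$ on every free cube.*

(c) *If $u_x+F_x(u)>\varepsilon$ for all $x\in N$, then at termination $N^0$ consists exactly of the contact cubes and the nodes $x\in\Sigma$ with $v_x=0$.*

*Proof* The number of iterations follows from $\delta_k=2^{-k}\delta_0$. Comparison with $K$ times the torsion function of $\bar N$ gives (a) for $k=0$. Assume (a) for $k$.

If rule (ii) applies, then (3.1) and the maximum principle give $u\le c_4\beta_Rq^2s^2$ on $Q^*$. Since $B(x,qs)\subset Q^*$ for $x\in Q$, Lemma 3.1 gives $u=0$ on $Q$. If rule (iii) applies, then $u\ge\min_{\partial Q^*}u-M\beta_R\tau>0$ on $Q^*$, where $\tau$ is the torsion function of $Q^*$. So the new marks are correct.

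For a critical cube, the failure of rule (iv) and the choice of $q$ give
$$c_2M\beta_Rs^2\le\delta_k/4. \tag{3.3}$$
Every other unmarked cube has empty interior or lies in a negative cube. Lemma 3.2 therefore applies with $\eta=\delta_k/4$. Step 2(b) gives $v^{k+1}\le w^+\le v^{k+1}+\delta_k/4$, and (a) follows for $k+1$.

Under the hypothesis of (c), each $u_x$ is zero or exceeds $\varepsilon$. Hence $u_x=0$ exactly when $v_x=0$. In the interior of an unmarked cube, (3.1) and (3.3) give $F_x(u)\le\delta_k/4\le\varepsilon$ at the last iteration, so $u_x>0$. Together with (b), this proves (c). □

## 4 The size of the interface

Fix a positive cube $R$ of side $\rho$. After dividing $u$ and $b$ by $\beta_R$, we may assume that $\beta_R=1$. Put
$$E_t=\{x\in R^\circ:0<u_x\le t^2\}.$$
For a dyadic cube $W\subset R$ and a power of two $t$ with $1\le t\le s_W$, let $\nu(W,t)$ be the number of dyadic cubes of side $t$ in $W$ that meet $E_t$. Call $W$ *deep* if every node within distance $21s_W$ of $W$ lies in $R^\circ$. Dyadic subcubes of a deep cube are deep. Finally, let $D_X(v)$ be the sum of $(v_x-v_y)^2$ over the grid edges contained in $X$.

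**Lemma 4.1** *Let $t\ge1$ be an integer, $x\in E_t$ and $B(x,20t)\subset R^\circ$. Then $u\le Ct^2$ on $B(x,10t)$, and $D_{B(x,9t)}(u)\le Ct^{d+2}$. Moreover, $u\ge ct^2$ on a set $Y(x)\subset B(x,2t)$ of at least $ct^d$ nodes.*

*Proof* Let $B(y,2r)\subset R$. Let $h$ solve $Ah=0$ in its interior with the boundary values of $u$. By (3.1), $h-4c_2Mr^2\le u\le h$. Theorem 2.1(b) gives
$$\max_{B(y,r)}u\le c_3\Big(\min_{B(y,r)}u+4c_2Mr^2\Big). \tag{4.1}$$
The choice $y=x$, $r=10t$ proves the first assertion.

Let $\zeta$ equal one on $B(x,9t)$, vanish outside $B(x,10t)^\circ$, and change by at most $1/t$ along each edge. We have $\sum_y\zeta_y^2u_y(Au)_y\le0$. Summation by parts turns this into
$$\sum_{\text{edges }yz}a_{yz}(\zeta_yu_y-\zeta_zu_z)^2\le\sum_{\text{edges }yz}a_{yz}u_yu_z(\zeta_y-\zeta_z)^2\le Ct^{d+2},$$
which proves the second assertion.

By Lemma 3.1, $u_y>c_4t^2$ for some $y\in B(x,t)$. Take $Y(x)=B(y,\lfloor\mu t\rfloor)$ with a small constant $\mu\in(0,1)$. This set has at least $(\mu t)^d$ nodes. Either it equals $\{y\}$, or (4.1) gives $u\ge(c_4/c_3-4c_2M\mu^2)t^2$ on it. □

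**Lemma 4.2** *There is $\gamma_0=\gamma_0(d,\Lambda,M)\in(0,1]$ such that $\nu(W,t)\le C(r/t)^{d-\gamma_0}$ for every deep cube $W$ of side $r$.*

*Proof* For real $t>0$, let $X_t$ be the set of nodes of $E_t$ within distance $t$ of $W$. These sets increase with $t$. For an integer $1\le t\le r$, choose a maximal family of nodes of $X_t$ with mutual distances greater than $4t$, and let $k$ be its size. By maximality,
$$|X_t|\le Ckt^d,\qquad\text{and}\qquad\nu(W,t)\le Ck\ \text{ if }t\text{ is a power of two}.$$

The sets $Y(x)$ of the chosen nodes are disjoint. By Lemma 4.1, they lie in $X_{\lambda t}\setminus X_{t/\lambda}$ for a sufficiently large constant integer $\lambda\ge3$. Thus
$$ckt^d\le|X_{\lambda t}|-|X_{t/\lambda}|. \tag{4.2}$$
Since $|X_{t/\lambda}|\le|X_t|\le Ckt^d$, it follows that $|X_{t/\lambda}|\le\lambda^{-2\gamma_0}|X_{\lambda t}|$ for some constant $\gamma_0\in(0,1]$.

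Apply this inequality at the scales $\lambda^2t,\lambda^4t,\dots$ that do not exceed $r$. Since $|X_{\lambda r}|\le Cr^d$, we obtain $|X_{\lambda t}|\le C(t/r)^{\gamma_0}r^d$. Now (4.2) gives $k\le C(r/t)^{d-\gamma_0}$. □

**Lemma 4.3** *Under Assumption 2.2, every deep cube $W$ of side $r$ satisfies*
$$\nu(W,t)\le C(r/t)^{d-1}\big[1+(r/\rho)^{2\alpha}(r/t)^5\big].$$

*Proof* We may assume that $W$ contains a node $x_0\in E_r$, since otherwise $\nu(W,t)=0$. Put $B=B(x_0,9r)$ and $\omega=(r/\rho)^\alpha\le1$.

*Step 1: freezing the data.* Let $\tilde A$ have the coefficient $\tilde a_j=a_{x_0,x_0+e_j}$ on every edge of direction $j$, and let $\tilde b=b_{x_0}\ge1$. Let $\tilde u$ solve
$$\min(\tilde u,\tilde A\tilde u+\tilde b)=0\ \text{ in }B^\circ,\qquad\tilde u=u\ \text{ on }\partial B,$$
and put $z=u-\tilde u$. Complementarity gives $\sum_{B^\circ}z\,(F(u)-\tilde A\tilde u-\tilde b)\le0$. On $B$, the data of the two problems differ by at most $C\omega$. Hence
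$$D_B(z)\le C\omega\big(D_B(u)^{1/2}D_B(z)^{1/2}+r^{d/2}\|z\|\big).$$
Lemma 4.1 and the Friedrichs inequality $\|z\|^2\le Cr^2D_B(z)$ yield
$$\|z\|^2+r^2D_B(z)\le C\omega^2r^{d+4},\qquad D_B(\tilde u)\le Cr^{d+2}. \tag{4.3}$$

*Step 2: counting nodes of small slope.* For $T>0$, call $x\in B(x_0,3r)$ *flat* if $\tilde u_x>0$ and $|\tilde u_y-\tilde u_x|\le T$ for all $y\sim x$. We claim that there are at most $CTr^{d-1}$ flat nodes.

Let $\Phi(\xi)=\xi^2/2$ for $|\xi|\le T$, and $\Phi(\xi)=T|\xi|-T^2/2$ otherwise. By convexity,
$$H(\xi',\xi)=\Phi(\xi')-\Phi(\xi)-\Phi'(\xi)(\xi'-\xi)\ge0 .$$
Put $g^j_x=\tilde u_{x+e_j}-\tilde u_x$ and $\tilde F=\tilde A\tilde u+\tilde b$. For $x\in B(x_0,6r)$ we have $(\tilde Ag^j)_x=\tilde F_{x+e_j}-\tilde F_x$. Complementarity gives
$$g^j_x(\tilde Ag^j)_x=-\tilde u_{x+e_j}\tilde F_x-\tilde u_x\tilde F_{x+e_j}\le0 .$$
Since $\Phi'(\xi)$ has the sign of $\xi$,
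$$-(\tilde A\Phi(g^j))_x=\sum_{y\sim x}\tilde a_{xy}H(g^j_y,g^j_x)-\Phi'(g^j_x)(\tilde Ag^j)_x\ge H(g^j_{x-e_j},g^j_x).$$

Choose $\zeta\ge0$ that equals one on $B(x_0,3r)$, vanishes outside $B(x_0,6r)^\circ$, and satisfies $|\tilde A\zeta|\le Cr^{-2}$. Multiply the last inequality by $\zeta$ and sum by parts. The bound $\Phi(\xi)\le T|\xi|$, the Cauchy–Schwarz inequality and (4.3) give
$$\sum_{x\in B(x_0,3r)}H(g^j_{x-e_j},g^j_x)\le CTr^{-2}\sum_{x\in B(x_0,6r)}|g_x^j|\le CTr^{d-1}.$$
At a flat node, the summand on the left equals $\frac12(g^j_x-g^j_{x-e_j})^2$, and $\sum_j\tilde a_j(g^j_x-g^j_{x-e_j})=\tilde b\ge1$. After summation over $j$, each flat node thus contributes at least $1/(2d\Lambda^2)$. This proves the claim.

*Step 3: returning to $u$.* Choose a maximal family of nodes of $W\cap E_t$ with mutual distances greater than $4t$, and let $k$ be its size. Then $\nu(W,t)\le Ck$. The sets $Y(x)$ of these nodes are disjoint subsets of $B(x_0,3r)$.

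Take $T=C't$ with a large constant $C'$. By the energy bound of Lemma 4.1, at least half of the nodes $y$ of each $Y(x)$ satisfy $|u_{y'}-u_y|\le T/2$ for all $y'\sim y$. Such a node is flat unless $z_y\ge ct^2$, or $|z_{y'}-z_y|>T/2$ for some $y'\sim y$. By (4.3), there are at most $C\omega^2r^{d+4}t^{-4}$ exceptions in total. Hence
$$ckt^d\le Ctr^{d-1}+C\omega^2r^{d+4}t^{-4},$$
which is the assertion. □

From now on, $\gamma=1$ if Assumption 2.2 holds, and $\gamma=\gamma_0$ otherwise.

**Theorem 4.4** *For every $\varepsilon$, each decomposition generated by Algorithm 2.1 satisfies*
$$\sigma_1(\mathcal D)\le C(\log 2m)^C\,\sigma_\gamma(\mathcal R).$$

*Proof* Negative cubes are never split, so we consider a positive cube $R$ as above. We first show that
$$\nu(W,t)\le C(\log2m)^C(s_W/t)^{d-\gamma}\qquad\text{for deep }W. \tag{4.4}$$
Without Assumption 2.2, this is Lemma 4.2. With it, use the scales $t_i=2^{-j_i}\rho$, where $t_0=s_W$ and $j_{i+1}=j_i+\lceil2\alpha j_i/5\rceil$. Shorten the last step so that it ends at $t$. Then $(t_i/\rho)^{2\alpha}(t_i/t_{i+1})^5\le32$. Only cubes of side $t_i$ that meet $E_{t_i}$ can meet $E_{t_{i+1}}$. Applying Lemma 4.3 to each of them gives
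$$\nu(W,t_{i+1})\le C(t_i/t_{i+1})^{d-1}\nu(W,t_i).$$
Since $j_0\ge1$ and the $j_i$ grow geometrically, there are $O(1+\log L)$ steps. This proves (4.4).

At most $C(\rho/r)^{d-1}$ dyadic cubes of side $r$ in $R$ are not deep. The same bound holds for the maximal deep cubes of side $r$, because their parents are not deep. Summing (4.4) over the maximal deep cubes, and adding the cubes of side $t$ that are not deep, gives
$$\nu(R,t)\le C(\log2m)^C(\rho/t)^{d-\gamma}. \tag{4.5}$$

Rule (i) splits at most $C(\rho/s)^{d-1}$ cubes of side $s$. Suppose that rule (iv) splits a cube $Q$ of side $s$. Since rule (ii) failed, $\max_{\partial Q^*}v^k>\delta_k$, so $u>0$ at some node of $Q^*$. Since rule (iii) failed and $\delta_k\le Cs^2$, we have $u\le Cs^2$ at some node of $Q^*$. If $u$ vanishes at this second node, then $Q^*$ contains neighbours $y,y'$ with $u_y=0<u_{y'}$, and $F_y(u)\ge0$ gives $u_{y'}\le M$.

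In either case $Q^*$ meets $E_{C's}$, where $C'$ is a constant power of two. This condition does not depend on $k$. By (4.5), or trivially if $C's>\rho$, at most $C(\log2m)^C(\rho/s)^{d-\gamma}$ cubes of side $s$ satisfy it.

Splitting a cube of side $s$ increases $\sigma_1(\mathcal D)$ by $s^{d-1}$. Since $s^{d-1}(\rho/s)^{d-\gamma}\le\rho^{d-\gamma}$, summation over the $L$ values of $s$ and over $R$ completes the proof. □

## 5 The complexity of Algorithm 2.1

We count operations in exact real arithmetic, including comparisons and elementary functions. Fix a failure probability $p\in(0,1/2]$, and put $\ell=\log(mK/(\varepsilon p))$. We write $\tilde O(X)$ for a quantity bounded by $C\ell^CX$. In this section, $\eta$ is any tolerance with $\log(1/\eta)\le C\ell$. A *representation* of a vector is a data structure that returns any requested entry in $\tilde O(1)$ operations.

Let $\mathcal D$ refine $\mathcal R$, and put $\sigma=\sigma_1(\mathcal D)$. The eigenvalues of $A$ lie in $[cm^{-2},C]$. Since $S^{-1}=(A^{-1})_{\Sigma\Sigma}$, so do those of $S$. All norms used below are therefore equivalent up to factors $m^C$.

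The first lemma is a form of the trace norm equivalence used in substructuring (see [21]).

**Lemma 5.1** *In $\tilde O(\sigma)$ operations one can construct a connected weighted graph with $\tilde O(\sigma)$ edges and weights in $[cm^{-C},Cm^C]$, with the following properties. Its vertices are $\Sigma$, a ground vertex $o$, and pairwise nonadjacent auxiliary vertices. If $\mathcal L$ is its Laplacian and*
$$g^TPg=\min\{\xi^T\mathcal L\xi:\ \xi_\Sigma=g,\ \xi_o=0\},$$
*then $S\preceq P\preceq\kappa S$ with $\kappa=C(\log2m)^2$. A product with $P$ costs $\tilde O(\sigma)$ operations.*

*Proof* Extend $g$ by zero on $\partial\bar N$, and let $S_Q(g)=\min\{D_Q(v):v=g\text{ on }\partial Q\}$. Each edge of $\bar N$ lies in at least one and at most $2^d$ cubes of $\mathcal D$. Hence $g^TSg$ is comparable to $\sum_QS_Q(g)$.

Fix $Q$ of side $s$. For $r=1,2,4,\dots,s$, a *block* of side $r$ is a cube $B\subset Q$ of that side which meets $\partial Q$ and has its corners in $\max(r/2,1)Z^d$. The set $B\cap\partial Q$ is a union of faces of $B$. Each node lies in at most $3^d$ blocks of a given side.

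For each block, introduce an auxiliary vertex and join it to all nodes of $B\cap\partial Q$ with weight $1/r$. Identify all nodes of $\partial\bar N$ with $o$. The resulting graph is connected and has $O(\sigma\log2m)$ edges. The minimizing value at an auxiliary vertex is the mean of $g$ over $B\cap\partial Q$, which gives the product with $P$ at the stated cost. The contribution of $Q$ to the minimum is
$$P_Q(g)=\sum_B\frac1{s_B}\min_{\mu}\sum_{y\in B\cap\partial Q}(g_y-\mu)^2 .$$

Let $v$ extend $g$, and let $\bar v$ be its mean on a block $B$ of side $r$. Summation along grid lines and the Poincaré inequality give
$$\sum_{\partial B}(v-\bar v)^2\le Cr^{-1}\sum_B(v-\bar v)^2+CrD_B(v)\le CrD_B(v).$$
Thus $P_Q\le C\log(2s)S_Q$.

Conversely, distinct nodes $y,z\in\partial Q$ lie in a common block of side at most $4|y-z|$. Writing each variance as a sum over pairs, we obtain
$$\sum_{y\ne z\in\partial Q}\frac{(g_y-g_z)^2}{|y-z|^d}\le CP_Q(g). \tag{5.1}$$
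Let $k(x,y)=(1+|x-y|)^{-d}$. For $x\in Q^\circ$ put
$$\pi_x(y)=\frac{k(x,y)}{\sum_{z\in\partial Q}k(x,z)},\qquad v_x=\sum_{y\in\partial Q}\pi_x(y)g_y,$$
and put $v=g$ on $\partial Q$. If $t$ is the distance from $x$ to $\partial Q$, the denominator is at least $c/t$. For a neighbour $x'\in Q^\circ$, the ratio $k(x',y)/k(x,y)$ lies between $(1+1/t)^{-d}$ and $(1+1/t)^d$. Hence $|\pi_{x'}-\pi_x|\le C\pi_x/t$, and
$$(v_{x'}-v_x)^2\le\frac C{t^2}\sum_y\pi_x(y)(g_y-v_x)^2\le C\sum_{y,z\in\partial Q}k(x,y)k(x,z)(g_y-g_z)^2 .$$
The final bound also holds for $x\in Q^\circ$ and $x'\in\partial Q$, by Jensen's inequality and the terms with $y=x'$. For $x,x'\in\partial Q$, it follows from the single term $y=x$, $z=x'$.

One of $|x-y|$ and $|x-z|$ is at least $|y-z|/2$. Therefore $\sum_{x\in Q}k(x,y)k(x,z)\le C|y-z|^{-d}\log(2s)$. Summing over the edges and using (5.1) gives $S_Q\le C\log(2s)P_Q$. Multiplying all weights by $C\log2m$ completes the proof. □

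The next lemma is the preprocessing. It is needed only for variable coefficients.

**Lemma 5.2** *In $\tilde O(n)$ operations one can compute matrices $U,V$ with $n$ rows and $\tilde O(1)$ nonzero entries in each row, such that $\|A^{-1}-UV^T\|\le\eta$.*

*Proof* For $0\le j\le L$ and $r=2^j$, the *cells* of level $j$ are the nonempty sets $N\cap(y+\{0,\dots,r-1\}^d)$ with $y\in rZ^d$. Let $\Pi_j=\sum\chi\chi^T$, where $\chi$ runs over their normalized indicator vectors, and let $\Pi_{L+1}=0$. Put $A_j=A+4^{-j}\Pi_j$. The Poincaré inequality on the cells, or the Friedrichs inequality if $j=L+1$, gives
$$c(A+4^{-j}I)\preceq A_j\preceq A+4^{-j}I. \tag{5.2}$$
The resolvent identity yields
$$A^{-1}=A_0^{-1}\Pi_0+\sum_{j=0}^LA_j^{-1}\big(4^{-j}\Pi_j-4^{-j-1}\Pi_{j+1}\big)A_{j+1}^{-1}. \tag{5.3}$$
Expanding the projections writes (5.3) as a sum of rank-one matrices. Apart from coordinate vectors, their factors have the form $z=A_j^{-1}\chi$, where the cell of $\chi$ has level $j-1$, $j$ or $j+1$.

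Fix such a factor and a node $x_0$ of its cell. Put $r=2^j$ and $h_x=\exp(\mu|x-x_0|/r)$, where $0<\mu\le1$. With products taken entrywise,
$$(h^2z)^TA_jz=(hz)^TA_j(hz)+\tfrac12\sum_{x,y}(A_j)_{xy}(h_x-h_y)^2z_xz_y .$$
We have $(A_j)_{xy}=0$ for $|x-y|>r$, and $\sum_y|(A_j)_{xy}||x-y|^2\le C$. So the last term is at most $C\mu^2r^{-2}\|hz\|^2$ in absolute value. For a small constant $\mu$, (5.2) now gives $\|hz\|\le Cr^2\|h\chi\|\le Cr^2$. Thus
$$|z_x|\le Cr^2e^{-\mu|x-x_0|/r}.$$

Consequently, the Galerkin approximation of $z$ on the box $N\cap B(x_0,\lceil C\ell\rceil r)$ has error at most $\eta m^{-C}$. By (5.2), the Laplacian plus $r^{-2}I$ is a uniform preconditioner on this box, and it is inverted by fast sine transforms. So the approximation is computed to the same accuracy in $\tilde O(r^d)$ operations. For each $j$ there are $O((m/r)^d)$ factors, and each node lies in $O(\ell^d)$ of their boxes. The approximate factors, with the scalars of (5.3), are the columns of $U$ and $V$. □

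**Lemma 5.3** *Suppose that $A$ is the Laplacian, or that Lemma 5.2 has been applied with tolerance $\eta m^{-C}$. If $\|g\|_\infty\le Cm^CK$, then a representation of a vector within $\eta K$ of $G_J(g)$ is obtained in $\tilde O(\sigma)$ operations.*

*Proof* For $Q\in\mathcal D$ with $Q\subset R$, and $x\in Q^\circ$, put
$$\varphi_x=\varphi^R_x,\qquad h_x=\sum_{y\sim x,\ y\in\partial Q}a_{xy}(g_y-\varphi^R_y).$$
Then $G_J(g)=\varphi+A_{JJ}^{-1}h$ on $J$. The vector $h$ has $O(\sigma)$ nonzero entries. It suffices to represent $A_{JJ}^{-1}h$ with error $\eta m^{-C}\|h\|$.

Let $A$ be the Laplacian. The block $A_Q$ of $A_{JJ}$ for a cube of side $s$ is the Kronecker sum of $d$ copies of $T=\operatorname{tridiag}(-1,2,-1)$. After scaling, Theorem 2.3 replaces $A_Q^{-1}$ by a combination of $\tilde O(1)$ matrices $e^{-tT}\otimes\cdots\otimes e^{-tT}$.

On $Q^\circ$, the vector $h$ is a sum of $2d$ terms, one for each face. Each term is the tensor product of a vector with a $(d-1)$-dimensional array. The exponentials preserve this form, and fast sine transforms compute the two new factors in $\tilde O(s^{d-1})$ operations. We store these factors. To evaluate an entry, we locate its cube in the splitting tree and add $\tilde O(1)$ products.

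For general $A$, extend $h$ by zero and use
$$A_{JJ}^{-1}h=\big(A^{-1}(h-\lambda)\big)_J,\qquad\text{where }\lambda_J=0,\quad S^{-1}\lambda_\Sigma=(A^{-1}h)_\Sigma .$$
If a vector $z$ has $O(\sigma)$ nonzero entries, then $V^Tz$ is computed and stored in a search tree in $\tilde O(\sigma)$ operations. This represents $UV^Tz\approx A^{-1}z$. In particular, we can multiply by $S^{-1}=(A^{-1})_{\Sigma\Sigma}$ at this cost. The iteration
$$\lambda_\Sigma\leftarrow\lambda_\Sigma+\kappa^{-1}P\big((A^{-1}h)_\Sigma-S^{-1}\lambda_\Sigma\big)$$
contracts by $1-1/\kappa$ in the norm of $P^{-1}$. Hence $O(\kappa\ell)$ steps suffice, and the errors of the products are amplified by at most $C\kappa m^C$. □

**Lemma 5.4** *Under the hypothesis on $A$ in Lemma 5.3, a representation of a vector within $\eta K$ of $w(\mathcal D)$ is obtained in $\tilde O(\sigma)$ operations, with failure probability at most $p/(C\ell)$.*

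*Proof* If $\Sigma$ is empty, Lemma 5.3 suffices. Otherwise we solve (2.1), starting from $g=0$, by the iteration
$$g\leftarrow\arg\min_{g'\ge0}\Big\{(Sg+f)^T(g'-g)+\tfrac12(g'-g)^TP(g'-g)\Big\}. \tag{5.4}$$
The new vector is the projection of $g-P^{-1}(Sg+f)$ onto the nonnegative orthant in the norm of $P$. So (5.4) contracts by $1-1/\kappa$ in this norm, and its fixed point is $g^*$. Also $0\le g^*\le u_\Sigma\le c_2m^2K$. It therefore suffices to perform $O(\kappa\ell)$ steps, each with error $\eta Km^{-C}$, and the iterates stay bounded by $Cm^CK$.

Lemma 5.3 supplies $Sg+f=F_\Sigma(G_J(g))$ to this accuracy. Because the projection is nonexpansive, the resulting error in (5.4) is of the same form. Lemma 5.3 also represents the final vector, and $\|G_J(g)-G_J(g^*)\|_\infty\le\|g-g^*\|_\infty$ by the maximum principle.

It remains to reduce (5.4) to Theorem 2.2. Let $\xi^0$ equal $g$ on $\Sigma$, zero at $o$, and $\|g\|_\infty$ at the auxiliary vertices. By the definition of $P$, (5.4) amounts to minimizing
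$$(Sg+f)^T\xi_\Sigma+\tfrac12(\xi-\xi^0)^T\mathcal L(\xi-\xi^0)$$
subject to $\xi_\Sigma\ge0$ and $\xi_o=0$. Let $\xi^*$ be the minimizer. At an auxiliary vertex, $\xi^*-\xi^0$ is an average of numbers that are at least $-\|g\|_\infty$. Hence $\xi^*\ge0$, and we may impose this constraint at all vertices.

Up to a constant, the objective is $\frac12\xi^T\mathcal L\xi+\sum_{i\ne o}e_i\xi_i$ for an explicit vector $e$. Put $D=\sum_{i\ne o}|e_i|$. If $D=0$, then $\xi^*=0$. Otherwise set $e_o=2D$, so that the entries of $e$ have positive sum.

For $i\ne o$, we have $(\mathcal L\xi^*)_i=-e_i$ if $\xi^*_i>0$, and $(\mathcal L\xi^*)_i\le0$ if $\xi_i^*=0$. The entries of $\mathcal L\xi^*$ sum to zero, so $(\mathcal L\xi^*+e)_o\ge D$. Thus $\mathcal J(\xi)=\frac12\xi^T\mathcal L\xi+e^T\xi$ satisfies
$$\mathcal J(\xi)-\mathcal J(\xi^*)\ge\tfrac12(\xi-\xi^*)^T\mathcal L(\xi-\xi^*)+D\xi_o\qquad\text{for all }\xi\ge0 .$$
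The graph is connected, and its size and weights are polynomial in $m$. Hence $|\mathcal J(\xi^*)|\le Cm^CD^2$, and a relative error $\eta'\le1$ in $\mathcal J$ gives $\|\xi-\xi^*\|\le Cm^CD\sqrt{\eta'}$. Since $D\le Cm^CK$, Theorem 2.2 with $\eta'=\eta^2m^{-C}$ performs the step in $\tilde O(\sigma)$ operations. Repeating each call $O(\ell)$ times and keeping the best feasible result gives the stated probability. □

We can now state the main result.

**Theorem 5.5** *Let Assumption 2.1 hold, and let $0<\varepsilon\le K$. Put $\gamma=1$ if Assumption 2.2 holds, and $\gamma=\gamma_0(d,\Lambda,M)>0$ otherwise. With probability at least $1-p$, Algorithm 2.1 uses*
$$\tilde O\Big(\sum_{R\in\mathcal R}s_R^{\,d-\gamma}\Big)$$
*operations and returns a representation of a vector $v$ with $0\le v\le u\le v+\varepsilon$. If $u_x+F_x(u)>\varepsilon$ for all $x\in N$, it also returns the exact coincidence set, as a list of cubes and nodes.*

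*For the Laplacian, no preprocessing is needed. For other coefficients, one preprocessing of $\tilde O(n)$ operations is needed, and it depends only on $A$ and $\varepsilon/K$.*

*Proof* There are $O(\ell)$ iterations, and each has $\delta_k>\varepsilon$. We perform step 2(b) by Lemma 5.4 with $\eta=\varepsilon/(8K)$. With probability at least $1-p$, all these calls succeed. Theorems 3.3 and 4.4 then apply.

Step 2(a) reads $O(s^{d-1})$ entries of $v^k$ for each cube of side $s$ that it examines. Such a cube either remains in $\mathcal D$, or is split and adds $s^{d-1}$ to $\sigma_1(\mathcal D)$. Each iteration therefore costs $\tilde O(\sigma_1(\mathcal D))$ operations, which is $\tilde O(\sigma_\gamma(\mathcal R))$ by Theorem 4.4. The coincidence set is read off from Theorem 3.3(c) at the same cost. □

## 6 Model problems and a lower bound

Let $Z$ be a fixed finite union of compact pieces of Lipschitz hypersurfaces that contains $\partial[0,1]^d$, and let $C_0\ge1$. Construct $\mathcal R$ by splitting every dyadic cube of side $s\ge2$ whose distance from $mZ$ is at most $C_0s$. There are $O((m/s)^{d-1})$ such cubes of side $s$. Hence
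$$\sigma_\gamma(\mathcal R)=O(m^{d-\gamma}\log2m),\qquad0<\gamma\le1. \tag{6.1}$$
If Assumption 2.1 holds for this decomposition, Theorem 5.5 gives the cost $\tilde O(n^{1-\gamma/d})$. Two cases need neither preprocessing nor a global linear solve.

**Corollary 6.1** *Let $A$ be the Laplacian, and let one of the following hold.*

(a) *$b_x=f_0(x/m)$, where $f_0$ is a fixed bounded function that is constant on each component of $[0,1]^d\setminus Z$.*

(b) *$b=A\psi$ with $\psi_x=m^2\Psi(x/m)$ on $N$. Here $\Psi$ is a fixed $C^3$ function near $[0,1]^d$, and $\nabla\Delta\Psi\ne0$ wherever $\Delta\Psi=0$.*

*Then, for $0<\varepsilon\le1/2$, the conclusions of Theorem 5.5 hold with probability at least $1-1/(n+1)$ and with $O(n^{1-1/d}\log^C(n/\varepsilon))$ operations. The implied constant depends on the fixed data.*

*Proof* In case (a), $b$ is constant on every cube of $\mathcal R$ with nonempty interior.

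In case (b), let $Z$ consist of $\partial[0,1]^d$ and the zeros of $\Delta\Psi$ in a slightly larger closed cube. Then $|\Delta\Psi|\ge c\operatorname{dist}(\cdot,Z)$ on $[0,1]^d$. On a cube of $\mathcal R$ of side $s\ge2$, we have
$$|\Delta\Psi(x/m)|\ge cC_0s/m,\qquad b_x=-\Delta\Psi(x/m)+O(1/m),\qquad b_x-b_y=O(|x-y|/m).$$
For large $C_0$, the load thus has one sign on the cube and varies there by a factor of at most two. On a positive cube, take $\beta_R$ to be half the value of $b$ at the centre. Assumptions 2.1(a) and 2.2 then hold with $M=4$ and $\alpha=1$.

In both cases, Remark 2.1 provides $\varphi^R$ with $K=O(m^2)$. Now apply Theorem 5.5 and (6.1). □

**Remark 6.1** A problem on a subset $\Omega\subset N$ with zero boundary values fits our setting. Put $b=2d\Lambda c_2m^2\|b_\Omega\|_\infty$ outside $\Omega$. The solution on $\Omega$ is at most $c_2m^2\|b_\Omega\|_\infty$, so its extension by zero solves (1.1). The test problem of [7] has the five-point matrix and a load of opposite signs on the two halves of a square. After this embedding, its load jumps only along three lines. It is therefore solved in $O(\sqrt n\log^C(n/\varepsilon))$ operations.

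The last theorem shows that the exponent is sharp, even when the solution of the unconstrained problem is supplied free of charge.

**Theorem 6.2** *Let $A$ be the Laplacian and $m\ge16$. There is a family of loads satisfying Assumptions 2.1 and 2.2, with common $\mathcal R$ and $\beta_R$, and with*
$$M=4,\qquad\alpha=1,\qquad K\le Cm^4,\qquad\varphi^R=-A^{-1}b,\qquad\sigma_1(\mathcal R)=O(m^{d-1}\log m),$$
*for which the following holds. There are a node $x_0$ and a tolerance $\varepsilon=m^{-C}$ such that any randomized algorithm that finds $u_{x_0}$ within $\varepsilon$, with probability at least $2/3$ for every load of the family, needs at least $cn^{1-1/d}$ evaluations of $b$ and $\varphi^R$ in the worst case.*

*Proof* Obtain $\mathcal R$ by splitting all cubes of side at least two that meet $\partial\bar N$. Label all cubes positive, with $\beta_R=1/2$. For $x\in N$ put $j=x_1-m/2$. Define
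$$u_x=\tfrac12j(j+1),\quad\lambda_x=0\quad\text{if }j\ge0,\qquad\qquad u_x=0,\quad\lambda_x=1\quad\text{if }j<0 .$$
Then $u$ solves (1.1) for $b=\lambda-Au$, and $b=1$ at all nodes not adjacent to $\partial\bar N$.

Let $Y$ be the set of nodes $y$ with $y_1=m/2$ and $|y_i-m/2|\le m/4$ for $i\ge2$. For $y\in Y$, let $\mathbf 1_y$ be its indicator vector, and put
$$b^y=b+\mu A\mathbf 1_y,\qquad\mu=\frac1{4dm}.$$
The loads $b$ and $b^y$ satisfy the assumptions with the stated constants. Their data, including $\varphi^R$, differ only at $y$ and its neighbours.

Let $u^y$ be the solution for $b^y$, and put $z=u^y+\mu\mathbf 1_y-u$. Then $Az=(Au^y+b^y)-\lambda\ge0$ where $x_1>m/2$. Elsewhere $z\ge0$, and $z_y\ge\mu$. Hence $z\ge\mu h$, where $Ah=0$ on $\{x\in N:x_1>m/2\}$, $h_y=1$, and $h=0$ on the rest of the boundary of this box.

We have $h_{y+e_1}\ge1/(2d)$. Apply Theorem 2.1(b) along a chain of $O(\log m)$ cubes, with sides comparable to their distances from the boundary of the box. This gives $h_{x_0}\ge m^{-C}$ at $x_0=(3m/4,m/2,\dots,m/2)$. Thus $u^y_{x_0}-u_{x_0}>2\varepsilon$ for all $y\in Y$, with a suitable $\varepsilon=m^{-C}$.

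Run an algorithm that makes at most $T$ evaluations on the load $b$. With the same random choices it behaves identically on $b^y$, unless it evaluates the data at $y$ or at a neighbour of $y$. To succeed on both loads, it must do so with probability at least $1/3$. Summing over $y$ gives $(2d+1)T\ge|Y|/3\ge(m/2)^{d-1}/3$. □

**Concluding remark** For the piecewise regular data considered here, inner and outer approximations of the coincidence set reduce the entire solution of the LCP to a sublinear number of operations. The bounds are asymptotic and refer to exact arithmetic. The constants and the powers of the logarithm have not been optimized, and the algorithm has not been implemented. Our proofs do not cover nonsymmetric matrices or bilateral constraints, and we do not know for which variable coefficients the preprocessing can be avoided.

## References

1. Hintermüller, M, Ito, K, Kunisch, K: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. **13**, 865-888 (2002)
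2. Papadopoulos, IPA, Hintermüller, M: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026)
3. Badea, L, Tai, XC, Wang, J: Convergence rate analysis of a multiplicative Schwarz method for variational inequalities. SIAM J. Numer. Anal. **41**, 1052-1073 (2003)
4. Gräser, C, Kornhuber, R: Multigrid methods for obstacle problems. J. Comput. Math. **27**, 1-44 (2009)
5. Chen, L, Peng, R, Wang, D: $\ell_2$-norm flow diffusion in near-linear time. In: Proceedings of FOCS 2021. arXiv:2105.14629
6. Tarvainen, P: Two-level Schwarz method for unilateral variational inequalities. IMA J. Numer. Anal. **19**, 273-290 (1999)
7. Xie, S, Sun, Z, Zeng, Y: A two-level domain decomposition algorithm for linear complementarity problem. J. Inequal. Appl. (2013)
8. Khoromskij, BN, Wittum, G: Numerical Solution of Elliptic Differential Equations by Reduction to the Interface. Springer, Berlin (2004)
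9. Gillman, A, Martinsson, PG: Fast and accurate numerical methods for solving elliptic difference equations defined on lattices. J. Comput. Phys. **229**, 9026-9041 (2010)
10. Ahmad, Z, Browne, R, Chowdhury, R, Das, R, Huang, Y, Zhu, Y: Fast American option pricing using nonlinear stencils. arXiv:2303.02317 (2023)
11. Nochetto, RH, Siebert, KG, Veeser, A: Fully localized a posteriori error estimators and barrier sets for contact problems. SIAM J. Numer. Anal. **42**, 2118-2135 (2005)
12. Oberman, AM, Zwiers, I: Adaptive finite difference methods for nonlinear elliptic and parabolic partial differential equations with free boundaries. arXiv:1412.3057 (2014)
13. Caffarelli, LA: A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets. Boll. Unione Mat. Ital. A (5) **18**, 109-113 (1981)
14. Petrosyan, A, Shahgholian, H, Uraltseva, N: Regularity of Free Boundaries in Obstacle-Type Problems. Am. Math. Soc., Providence (2012)
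15. Blank, I, Hao, Z: The mean value theorem and basic properties of the obstacle problem for divergence form elliptic operators. Commun. Anal. Geom. **23**, 129-158 (2015)
16. Målqvist, A, Peterseim, D: Localization of elliptic multiscale problems. Math. Comput. **83**, 2583-2603 (2014)
17. Schäfer, F, Sullivan, TJ, Owhadi, H: Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. Multiscale Model. Simul. **19**, 688-730 (2021)
18. Delmotte, T: Parabolic Harnack inequality and estimates of Markov chains on graphs. Rev. Mat. Iberoam. **15**, 181-232 (1999)
19. Grigor'yan, A, Telcs, A: Harnack inequalities and sub-Gaussian estimates for random walks. Math. Ann. **324**, 521-556 (2002)
20. Sachdeva, S, Vishnoi, NK: Matrix inversion is as easy as exponentiation. arXiv:1305.0526 (2013)
21. Toselli, A, Widlund, O: Domain Decomposition Methods: Algorithms and Theory. Springer, Berlin (2005)
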